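# Lower bounds for the Floquet spectrum of the splay state in pulse-coupled networks with analytic velocity fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the Floquet exponents of the splay state can be in a large network of $N$ neurons with an analytic periodic velocity field, coupled by $\alpha$-pulses. The coupling need not be weak. For every trigonometric polynomial with at least two harmonics, we find the leading term of the short-wavelength spectrum. It is exponentially small in $N$, and a positive fraction of the exponents is nonzero. For general analytic fields, the number of multipliers over one period that differ from $1$ tends to infinity unless the field is sinusoidal. This converse of the Watanabe–Strogatz theorem is optimal: for a dense set of non-sinusoidal fields the number grows arbitrarily slowly along a sequence of network sizes.

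## 1 Introduction

The splay state, in which identical neurons fire in turn at equal intervals, is the basic asynchronous regime of a pulse-coupled network. Its long-wavelength perturbations are described by mean-field theory [2]. Its short-wavelength (SW) perturbations become marginal as $N\to\infty$, so their fate is decided by finite-size effects [3].

Olmi, Politi and Torcini [1] showed that the SW exponents are of order $1/N^2$, with a prefactor proportional to the jump $F(1)-F(0)$ of the velocity field. Smoother fields give higher powers of $1/N$ [4,5], and it was pointed out in [1] that higher-order expansions might not suffice for analytic fields. At the far end of this scale are the sinusoidal fields, for which Watanabe and Strogatz found $N-3$ constants of motion [6,7].

This leaves the question of how small the spectrum can be when the field is not sinusoidal. Calamai, Politi and Torcini [4, Sect. IV] simulated

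$$F(u)=3-\tfrac12\sin2\pi u-0.1\sin4\pi u-0.01\sin6\pi u \tag{1}$$

and found all but about 25 exponents to be zero within numerical accuracy. They suggested that fields with a few harmonics have only finitely many nonzero exponents. They left open whether the zeros are exact and reflect new conservation laws. Later simulations showed a roughly exponential decay of the first exponents, but could not resolve the SW component [5]. For active rotators with higher harmonics there is numerical evidence that the splay state is generically hyperbolic [8]. We know of no earlier lower bound on the SW spectrum for analytic fields.

Here we show that the suggestion of [4] fails for every trigonometric polynomial with two or more harmonics, including (1). We then prove a converse of the Watanabe–Strogatz theorem for all analytic fields, and construct examples showing that no growth rate can be added to it.

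The main obstacle is that the mean field of a finite network has a ripple of size $N^{-2}$, while the exponents are exponentially small. We therefore estimate the effect of the ripple on each Fourier mode relative to the size of that mode.

Several ideas are borrowed. The separation of slow and fast scales follows [1], and the linearization in the firing times is standard [9]. The exponential accuracy of averaging goes back to Neishtadt [10]. The role of complex-time singularities is familiar from the splitting of separatrices [11].

Section 2 defines the model and states the results. The splay state is constructed in Sect. 3, and its spectrum is obtained in Sect. 4. Section 5 discusses what remains open. Appendix A treats the complex singularities, and Appendix B a degenerate case of the converse theorem.

## 2 Model and main results

As in [1], the membrane potentials and the mean field obey

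$$\dot u_i=F(u_i)+gE,\qquad \ddot E+2\alpha\dot E+\alpha^2E=\frac{\alpha^2}{N}\sum_n\delta(t-t_n). \tag{2}$$

A neuron fires when it reaches $u=1$ and is then reset to $0$; the $t_n$ are the firing times. **Throughout, $F$ is positive, real-analytic and $1$-periodic, $\alpha>0$, $g<1$ and $g\ne0$.** Constants may depend on $F$, $g$ and $\alpha$. We call $F$ *sinusoidal* if $F=F_0+F_1\cos(2\pi nu-\vartheta)$ for some integer $n\geq1$, with $F_1=0$ allowed.

The period $T$ of the infinite network is the unique number for which $V=g+TF$ is positive and $\int_0^1du/V=1$. Define the orbit $U$ and the phase response $Z$ by

$$U'(\varphi)=\frac{V(U)}{2\pi},\quad U(0)=0,\qquad Z(\varphi)=\frac{2\pi}{V(U(\varphi))}=\sum_kZ_ke^{ik\varphi}.$$

For large $N$ there is a unique splay state with period $T_N$ near $T$ (Sect. 3.1). It is a fixed point of the event-driven map, which advances the network from one spike to the next and shifts the neuron labels by one. This map acts on $E$, $\dot E$ and $N-1$ potentials, so it has $N+1$ multipliers. We write a multiplier close to $e^{2\pi ik/N}$ as

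$$\mu_k=e^{2\pi(ik+\eta_k)/N},\qquad \lambda_k+i\omega_k=2\pi\eta_k/T_N ,$$

so that $\lambda_k$ is the Floquet exponent of [1].

Let $\nu_N$ be the number of multipliers with $\mu^N\ne1$, counted with multiplicity. At most $N+1-\nu_N$ constants of motion can have independent differentials at the splay state.

Set $\gamma=g/2\pi$, $a=\alpha T/2\pi$, $\langle k\rangle=1+|k|$, and

$$H(z)=\frac{\gamma a^2z}{(z+a)^2},\qquad \Lambda_k=H(ik)\,Z_{-k}.$$

Here $\Lambda_k$ is the known expression for $\eta_k$ at weak coupling and $N=\infty$ [2,5]. Our basic estimate shows that it also controls the exponentially small part of the spectrum at finite $g$ and $N$.

**Proposition.** *Suppose that, for some $p>2$ and $\sigma>0$,*

$$|Z_k|\le C\langle k\rangle^{-p}e^{-\sigma|k|}. \tag{3}$$

*There is $k_0$ such that, for all large $N$ and $k_0\le k\le N/2$, the splay state has a multiplier $\mu_k$ with*

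$$\eta_k=\Lambda_k+\overline{\Lambda}_{N-k}+O(k^{-p-3}e^{-\sigma k}), \tag{4}$$

*uniformly in $k$ and $N$. These multipliers and their conjugates $\mu_{N-k}$ account for all but $2k_0$ of the multipliers.*

The second term of (4) is the aliasing effect known from averaged phase models [12].

**Theorem 1 (sharp lower bound).** *Let $F$ be a trigonometric polynomial with at least two harmonics. Let $d>d'\ge1$ be the orders of the two highest, and put $\beta=1-d'/d$. The largest strip $|\mathrm{Im}\,\varphi|<\sigma$ in which $Z$ is holomorphic has finite width. Modulo $2\pi$, its upper edge carries $L$ singular points $\theta_l+i\sigma$, with $1\le L\le d$.*

*There are $q\in[3+\beta,4+\beta]$ and a sum $R(k)=\mathrm{Re}\sum_{l=1}^LR_le^{ik\theta_l}$, not identically zero on the integers, such that*

$$\lambda_k=\frac{R(k)}{k^{q}}e^{-\sigma k}+\frac{R(N-k)}{(N-k)^{q}}e^{-\sigma(N-k)}+O(k^{-q-1/d}e^{-\sigma k}) \tag{5}$$

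*for large $N$ and $k_0\le k\le N/2$. For suitable constants $k_1$ and $c_1>0$, any $2d$ consecutive integers in $[k_1,N/2-k_1]$ include one with*

$$|\lambda_k|\ge c_1k^{-q}e^{-\sigma k}. \tag{6}$$

*In particular, at least $N/(2d)-O(1)$ multipliers lie off the unit circle.*

The signs of these exponents can also be determined in two situations.

**Corollary.** *Let $F$ be as in Theorem 1.*

*(a) Exclude at most $d$ values of $u_0$ modulo $1$. Then, for large $N$, the field $F(u+u_0)$ has a positive fraction of positive exponents and a positive fraction of negative exponents.*

*(b) Let $F=\sum_{n=0}^dF_n\cos2\pi nu$ with all $F_n\ge0$, and suppose that the orders of the harmonics present have greatest common divisor $1$. Then $q=4+\beta$, $R$ is constant, and*

$$\sigma=\int_0^\infty\frac{dt}{g+T\sum_nF_n\cosh nt},\qquad R=-\frac{g\alpha^3T^2d\beta^2}{2\pi^2\Gamma(1-\beta)}\,\frac{F_{d'}}{F_d}\Big(\frac{dTF_d}{2}\Big)^{\beta}. \tag{7}$$

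*Hence all but $O(1)$ exponents are nonzero and have the sign of $-g$.*

The remaining results concern arbitrary analytic fields.

**Theorem 2 (converse of the Watanabe–Strogatz theorem).** *If $F$ is not sinusoidal, then $\nu_N\to\infty$.*

For sinusoidal $F$, by contrast, $\nu_N\le4$ for large $N$ [6,7]. In that case the variables $e^{2\pi inu_i}$ solve a common Riccati equation, which preserves $N-3$ independent cross-ratios.

**Theorem 3 (no rate is possible in Theorem 2).** *Fix $g$, $\alpha$ and any sequence $\ell_N\to\infty$. Every field $F$ can be uniformly approximated by non-sinusoidal analytic fields for which $\nu_N\le\ell_N$ for infinitely many $N$.*

## 3 Splay state solution

### 3.1 The period

Use the time variable $\theta=2\pi t/T_N$, and put $c=T_N/T$ and $a_N=ca$. Spikes at $\theta_n=2\pi n/N$ contribute to $du/d\theta$ the input

$$\frac gN\sum_na_N^2(\theta-\theta_n)_+e^{-a_N(\theta-\theta_n)}=\gamma+\sum_{m\ne0}\varepsilon_me^{imN\theta},\qquad \varepsilon_m=\frac{\gamma a_N^2}{(a_N+imN)^2}. \tag{8}$$

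Let $\rho(\theta)$ be the zero-mean primitive of the sum over $m\ne0$. Both $\rho$ and $\partial_c\rho$ are $O(N^{-3})$, and $\rho$ has a primitive of size $O(N^{-4})$.

The variable $\tilde u=u-\rho$ obeys $\tilde u'=f_c(\tilde u+\rho)$, where $f_c=(g+cTF)/2\pi$. A splay state is a solution with $u(0)=0$ and $u(2\pi)=1$. When $\rho$ is omitted, this condition holds at $c=1$, and $\partial_cu(2\pi)>0$ because $F>0$. Hence for large $N$ it holds for exactly one $c$ in a fixed neighbourhood of $1$. The corresponding $u$ is increasing. Moreover,

$$\int_0^1\frac{du}{f_c(u)}=\int_0^{2\pi}\frac{f_c(\tilde u+\rho)}{f_c(\tilde u)}d\theta=2\pi+\int_0^{2\pi}\rho\,\frac{f_c'}{f_c}(\tilde u)\,d\theta+O(N^{-6})=2\pi+O(N^{-4}),$$

where the last step is an integration by parts. The left side equals $2\pi$ at $c=1$ and has negative derivative in $c$. Therefore $c=1+O(N^{-4})$.

In the phase variable defined by $u=U(\varphi)$, the orbit satisfies

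$$\varphi'=c+\varepsilon(\theta)Z(\varphi),\qquad\varphi(0)=0,\quad\varphi(2\pi)=2\pi. \tag{9}$$

Here $\varepsilon=\sum_m\varepsilon_me^{imN\theta}$, with $\varepsilon_0=\gamma(1-c)=O(N^{-4})$ and $\varepsilon_m=O(m^{-2}N^{-2})$ for $m\ne0$.

### 3.2 Slow and fast variables

Assume (3) and put $M=2N/3$. For $f(x,\theta)=\sum f_{l,m}e^{ilx+imN\theta}$ define

$$\|f\|_p=\sum_m\sup_l\ \langle l\rangle^pe^{\sigma\min(|l|,M)}|f_{l,m}|.$$

The function $\min(|l|,M)$ is subadditive, and $\sum_{l'}\langle l'\rangle^{-p}\langle l-l'\rangle^{-p}\le C\langle l\rangle^{-p}$ for $p>1$. Hence $\|f_1f_2\|_p\le C\|f_1\|_p\|f_2\|_p$ with $C$ independent of $N$. The same holds with $p-1$ in place of $p$, and $\|f_x\|_{p-1}\le\|f\|_p$.

The operator $D=\partial_x+\partial_\theta$ multiplies $f_{l,m}$ by $i(l+mN)$. Let $\Pi$ be the projection onto the modes with $l+mN=0$. Let $D^{-1}$ vanish on these modes and invert $D$ on the others. Both $\Pi$ and $D^{-1}$ have norm at most $1$.

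**Lemma 1.** *For large $N$ there is a real function $\Phi=x+\xi(x,\theta)$ with $\|\xi\|_p=O(N^{-3})$ such that*

$$\varphi(\theta)=\Phi(\theta,\theta),\qquad D\Phi=c+\varepsilon Z(\Phi)+r(x-\theta), \tag{10}$$

*where $r$ and its derivatives of order at most $p$ are $O(e^{-\sigma M})$. The function $Y=Z(\Phi)/\Phi_x$ satisfies*

$$\|Y-Z\|_{p-1}=O(N^{-3}). \tag{11}$$

*Proof.* Since $|l|^n\le n!N^ne^{|l|/N}$, condition (3) gives $\|Z^{(n)}\|_p\le Cn!N^n$ for $N\ge1/\sigma$. By its Taylor series, the map $\xi\mapsto Z(x+\xi)$ is therefore bounded on the ball $\|\xi\|_p\le N^{-2}$, with Lipschitz constant $O(N)$. Thus

$$\xi\mapsto D^{-1}[\varepsilon Z(x+\xi)]$$

has Lipschitz constant $O(1/N)$ on this ball.

Its value at $\xi=0$ has coefficients $\varepsilon_mZ_l/i(l+mN)$, and has norm $O(N^{-3})$. Indeed, the terms with $m=0$ contribute $O(N^{-4})$. If $m\ne0$ and $|l|\le3N/4$, the divisor is at least $N/4$ in modulus. If $|l|>3N/4$, the truncation of the weight supplies a factor $e^{-\sigma N/12}$.

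The map therefore has a unique fixed point in the ball. It is real and has norm $O(N^{-3})$. For $\Phi=x+\xi$ we get

$$D\Phi=c_0+\varepsilon Z(\Phi)+r_0(x-\theta).$$

Here $c_0$ is a constant, and $-r_0$ is the nonconstant part of $\Pi[\varepsilon Z(\Phi)]$. It contains only frequencies $|l|\ge N$, so it obeys the bounds claimed for $r$.

Translate $x$ by $O(N^{-3})$ so that $\Phi(0,0)=0$. This preserves the estimates. Now $\Phi(\theta,\theta)$ solves (9), including both boundary conditions, with $c$ replaced by $c_0+r_0(0)$. For fixed $\varepsilon$, the value of the solution at $2\pi$ increases strictly with this constant. Hence $c_0+r_0(0)=c$, which proves (10) with $r=r_0-r_0(0)$.

Finally, $\|Z^{(n)}\|_{p-1}\le C(n-1)!N^{n-1}$ for $n\ge1$, so $\|Z(\Phi)-Z\|_{p-1}=O(N^{-3})$. Together with $\|\xi_x\|_{p-1}=O(N^{-3})$, this gives (11). ∎

## 4 Linear stability analysis

### 4.1 The characteristic function

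Displace the $n$-th spike by an infinitesimal multiple of $\mu^n$, where $\mu=e^{2\pi z/N}$ and $\mathrm{Re}\,z>-a_N$. By Poisson summation, the input (8) changes by $-h_z$, where

$$h_z(\theta)=\sum_mH_N(z+imN)\,e^{(z+imN)\theta}.$$

Here $H_N$ is $H$ with $a$ replaced by $a_N$, and the series converges in $L^2(0,2\pi)$.

Consider the neuron that is reset at spike $0$. Its perturbation satisfies

$$\delta\varphi'=\varepsilon Z'(\varphi)\,\delta\varphi-Z(\varphi)h_z,\qquad\delta\varphi(0)=-v,$$

where $v=\varphi'(0)=\varphi'(2\pi)$. It must fire again at spike $N$, which means $\delta\varphi(2\pi)=-ve^{2\pi z}$. With $J(\theta)=\exp\int_0^\theta\varepsilon Z'(\varphi)$, this condition becomes

$$\Delta(z):=\frac1{2\pi}\Big[\frac{e^{2\pi z}}{J(2\pi)}-1-\frac1v\int_0^{2\pi}\frac{Z(\varphi)}{J}\,h_z\,d\theta\Big]=0. \tag{12}$$

The conditions for the other neurons are the same, up to factors $\mu^n$. A zero of $\Delta$ thus gives a tangent orbit of the event-driven map that is multiplied by $\mu$ at each step. If $\mu\ne1$, this orbit is nonzero, because the interspike intervals are perturbed. So $\mu$ is a multiplier.

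Let $z=ik+\eta$, with $1\le k\le N/2$ and $|\eta|\le\frac14\min(1,a)$. Then $H_N(z+imN)=O(|k+mN|^{-1})$ and $\|h_z\|_{L^2}=O(1/k)$. The quantities $v-1$, $J-1$ and $\varphi-\theta$ are all $O(N^{-2})$. One integration by parts gives $\int_0^{2\pi}Z(\theta)e^{(z+imN)\theta}d\theta=O(|k+mN|^{-1})$. Hence

$$\Delta(ik+\eta)=\frac{e^{2\pi\eta}-1}{2\pi}+O(k^{-2}).$$

For $k\ge k_0$, Rouché's theorem gives exactly one zero $\eta_k$ in the disc, and $\eta_k=O(k^{-2})$. Cauchy's estimate for the derivative of the remainder then yields

$$\eta_k=\big(1+O(k^{-2})\big)\,Q_k,\qquad Q_k:=-\Delta(ik). \tag{13}$$

The error in (13) is relative. In particular, $\mu_k^N=1$ if and only if $Q_k=0$.

### 4.2 Proof of the Proposition

Differentiating (10) in $x$ gives $J(\theta)=\Phi_x(\theta,\theta)/\Phi_x(0,0)+O(e^{-\sigma M})$. Consequently $J(2\pi)=1+O(e^{-\sigma M})$. Put $\kappa=\Phi_x(0,0)/v=1+O(N^{-2})$. Then (12) gives

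$$Q_k=\kappa\sum_{m,n}H_N\big(i(k+mN)\big)\,Y_{-k-(m+n)N,\,n}+O(e^{-\sigma M}). \tag{14}$$

Split $Y=Z+(Y-Z)$. The first part contributes $\Lambda_k+\overline\Lambda_{N-k}$, from $n=0$ and $m=0,-1$, with an error $O(N^{-2}k^{-p-1}e^{-\sigma k})$.

For the second part, use (11), the bound $H_N=O(1/k)$, and the inequality $\min(|k+sN|,M)\ge k$ for all integers $s$. Its contribution is at most

$$Ck^{-1}N^{-3}e^{-\sigma k}\sum_s\langle k+sN\rangle^{1-p}=O(N^{-3}k^{-p}e^{-\sigma k}).$$

The last term of (14) is smaller still, since $M-k\ge N/6$. Therefore

$$Q_k=\Lambda_k+\overline\Lambda_{N-k}+O(N^{-2}k^{-p-1}e^{-\sigma k}). \tag{15}$$

Equations (13) and (15) prove (4). The multipliers with $k_0\le k\le N-k_0$ are distinct because $|\eta_k|<1/2$, and there are $N+1-2k_0$ of them. ∎

For fixed $g,a,p,\sigma$, all these estimates are uniform in $Z$, given a common constant in (3) and common positive lower bounds for $Z$ and $1-\gamma Z$.

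### 4.3 Fields with finitely many harmonics

Put $j=d-d'$, so that $\beta=j/d$. The following lemma is proved in Appendix A.

**Lemma 2.** *For $F$ as in Theorem 1, the width $\sigma$ and the singular points are as stated there. As $k\to+\infty$ there is an asymptotic expansion*

$$Z_{-k}\sim e^{-\sigma k}\sum_{n\ge j}S_n(k)\,k^{-2-n/d},\qquad S_n(k)=\sum_{l=1}^Ls_{l,n}e^{ik\theta_l}, \tag{16}$$

*with every $s_{l,j}\ne0$. If $S_j,\dots,S_{d-1}$ are real for all integers $k$, then $Z$ is even.*

*Proof of Theorem 1.* By (16), condition (3) holds with $p=2+\beta$. The Proposition gives

$$\lambda_k=\frac{2\pi}{T}\,\mathrm{Re}(\Lambda_k+\Lambda_{N-k})+O(k^{-5-\beta}e^{-\sigma k}).$$

Expanding $H(ik)$ for large $k$, we find

$$\mathrm{Re}\,\Lambda_k=\gamma a^2\Big(\frac{\mathrm{Im}\,Z_{-k}}{k}+\frac{2a\,\mathrm{Re}\,Z_{-k}}{k^2}\Big)+O(k^{-5-\beta}e^{-\sigma k}).$$

Suppose first that $\mathrm{Im}\,S_n\not\equiv0$ for some $n<d$, and take the least such $n$. Then (5) holds with

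$$q=3+n/d,\qquad R=(2\pi\gamma a^2/T)\,\mathrm{Im}\,S_n .$$

Otherwise $Z$ is even by Lemma 2, so $Z_{-k}$ is real. Then (5) holds with

$$q=4+\beta,\qquad R=(4\pi\gamma a^3/T)\,S_j. \tag{17}$$

In both cases $R$ is a nonzero combination of at most $2d$ distinct characters $e^{\pm ik\theta_l}$. Their Vandermonde matrix is injective, and a shift of $k$ does not change the moduli of the coefficients. So the maximum of $|R|$ over any $2d$ consecutive integers has a positive lower bound.

Relative to $k^{-q}e^{-\sigma k}$, the other two terms of (5) are $O(e^{-\sigma(N-2k)})$ and $O(k^{-1/d})$. This proves (6) for large $k_1$. Counting these multipliers and their conjugates gives $N/(2d)-O(1)$. ∎

*Proof of the Corollary.* (a) Replacing $F(u)$ by $F(u+u_0)$ leaves $T$ unchanged and translates all $\theta_l$ by $-U^{-1}(u_0)$. Except for at most $d$ values of $u_0$, no $\theta_l$ then vanishes modulo $2\pi$. In that case $R$ is bounded, has zero mean and has positive mean square. Hence, for some $c_2>0$, each of the inequalities $R>c_2$ and $R<-c_2$ holds on a set of positive lower density. Now apply (5).

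(b) Here $Z$ is even, so (17) applies. The values of $\sigma$ and $S_j$ are computed in Appendix A.3. ∎

### 4.4 General analytic fields

*Proof of Theorem 2.* We first check that $F$ is sinusoidal if and only if $Z$ is. Let $Z=Z_0+z_1\cos(n\varphi-\vartheta)$, where $Z_0>|z_1|$. Since $d/du=Z\,d/d\varphi$,

$$\frac{d^2}{du^2}\frac1Z=\frac{Z'^2-ZZ''}{Z}=n^2Z_0-\frac{n^2(Z_0^2-z_1^2)}{Z}.$$

So $V=2\pi/Z$ solves a harmonic-oscillator equation in $u$. The reverse implication follows by exchanging the roles of $u$ and $\varphi$.

Now let $F$ be non-sinusoidal. If infinitely many $Z_k$ are nonzero, then (15) gives $Q_k\to\Lambda_k\ne0$ as $N\to\infty$, for each such fixed $k\geq k_0$.

Otherwise $Z$ is a trigonometric polynomial with at least two harmonics. The leading terms of (15) then vanish for large $k$, and the ripple decides the outcome. Appendix B proves that there are again infinitely many $k$, each with $Q_k\ne0$ for all large $N$.

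In both cases (13) shows that $\nu_N\to\infty$. ∎

### 4.5 Fields with exactly neutral short wavelengths

*Proof of Theorem 3.* Keep $T$ fixed. Consider any analytic $2\pi$-periodic $Z$ with

$$Z>0,\qquad\gamma Z<1,\qquad\int_0^{2\pi}d\varphi/Z=1 .$$

It is the phase response of the field defined by $U=\int_0^\varphi d\varphi/Z$ and $TF(U)=2\pi/Z-g$. This field depends continuously on $Z$ in the uniform norm.

Approximate the given response by a trigonometric polynomial $Z^*$ that satisfies these three conditions and has at least two harmonics. For $K>\deg Z^*$, consider the family

$$Z=Z^*+s+2\,\mathrm{Re}\sum_{k\ge K}b_ke^{-ik\varphi},\qquad|b_k|\le k^{-3}e^{-k}. \tag{18}$$

Here $s=s(b)$ is the small constant that restores $\int d\varphi/Z=1$. For large $K$, all these functions satisfy the three conditions, are non-sinusoidal, and are as close to $Z^*$ as we wish. Estimates (13) and (15) hold uniformly on the family, with $p=3$ and $\sigma=1$.

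Choose integers $K_i$ and large odd integers $N_i$ recursively, so that

$$K_1\ge\max(K,k_0),\qquad 2K_i<\min(N_i,\ell_{N_i}),\qquad K_{i+1}>N_i .$$

Let $\mathcal K$ be the set of sequences $b$ in (18) that are supported on the blocks $K_i\le k<N_i/2$. It is convex, and compact in the product topology. For $k$ in the $i$-th block define

$$(\mathcal Tb)_k=b_k-Q_k/H(ik),$$

where $Q_k$ is computed for the response (18) and the size $N_i$. Set the other coordinates to zero. Each coordinate is continuous in $b$, by (12) and the uniqueness of $c$.

For $k$ in the $i$-th block, the index $N_i-k$ lies in no block. Thus $\Lambda_{N_i-k}=0$, while $\Lambda_k=H(ik)b_k$. Since $|H(ik)|\ge C^{-1}/k$, estimate (15) gives

$$|(\mathcal Tb)_k|\le CN_i^{-2}k^{-3}e^{-k}.$$

So $\mathcal T$ maps $\mathcal K$ into itself when $N_1$ is large. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

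At a fixed point, $Q_k=0$ throughout the $i$-th block for the size $N_i$. By (13) and conjugation, $\mu_k=e^{2\pi ik/N_i}$ exactly for $K_i\le k\le N_i-K_i$. Hence $\nu_{N_i}\le2K_i<\ell_{N_i}$ for every $i$. ∎

## 5 Conclusions

For a field with finitely many harmonics, the SW spectrum is invisible at every order of an expansion in $1/N$. Yet it vanishes only in the Watanabe–Strogatz case. In all other cases its size is set by the imaginary time that the membrane potential needs to reach infinity. The zeros observed in [4] for the field (1) therefore cannot all be exact in large networks: at least $N/6-O(1)$ exponents are nonzero. By Theorem 3, no such count holds for all large $N$ and all non-sinusoidal analytic fields.

Some questions remain. Outside the class in part (b) of the Corollary, we have shown that a positive fraction of the exponents is nonzero, but not that all but $O(1)$ are. Theorem 2 counts multipliers with $\mu^N\ne1$, and we do not know whether it stays true with $|\mu|\ne1$. Finally, we do not locate the $2k_0$ remaining multipliers, so part (b) alone does not prove that the splay state is stable.

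## Appendix A: Complex singularities of the phase response

### A.1 Location and type

Write $V=\sum_{|n|\le d}V_nw^n$ with $w=e^{2\pi iu}$. Along the orbit, $w(\varphi)=e^{2\pi iU(\varphi)}$ satisfies

$$dw/d\varphi=iwV(w).$$

Define $\sigma$, for now, as the height of the largest strip $0\le\mathrm{Im}\,\varphi<\sigma$ to which $w$ continues holomorphically without zeros. By uniqueness of solutions, $V(w)\ne0$ there, so $Z=2\pi/V(w)$ is holomorphic. The derivative of $\log|w|$ with respect to $\mathrm{Im}\,\varphi$ is $-\mathrm{Re}\,V(w)$, which is negative when $|w|=1$. Hence $|w|<1$ inside the strip.

Suppose that $\sigma=\infty$. Then $w$ is a bounded, zero-free holomorphic function of $s=e^{i\varphi}$ on the punctured unit disc. It winds once on the unit circle, so it has a simple zero at $s=0$. But then $V(w)=sw_s/w$ stays bounded as $w\to0$, which is impossible. Thus $\sigma<\infty$.

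Let $\varphi_*$ lie on the upper edge. Choose $\varphi_n\to\varphi_*$ in the strip such that $w(\varphi_n)$ converges. If the limit is nonzero, the local existence theorem continues $w$ through $\varphi_*$, without zeros.

Suppose that the limit is zero. With $b=V_{-d'}/V_{-d}\ne0$, set

$$\psi(w)=\int_0^w\frac{dw}{wV(w)}=\frac{w^d}{d\,V_{-d}}\Big(1-\frac{b}{1+\beta}w^j+O(w^{j+1})\Big). \tag{19}$$

This is the $d$-th power of a local coordinate on a neighbourhood $\{|\psi|<4\epsilon\}$ of $0$. While $w$ stays there, $\psi(w)-i\varphi$ is constant. Starting from $\varphi_n$ with $n$ large, we have $|\psi(w)|<3\epsilon$ along any segment in the half-disc $|\varphi-\varphi_*|<\epsilon$, $\mathrm{Im}\,\varphi<\sigma$. So $w$ stays in the neighbourhood on the whole half-disc. Letting $n\to\infty$ identifies the constant:

$$\psi(w)=y,\qquad y:=i(\varphi-\varphi_*).$$

It follows that $w=w_*y^{1/d}+\dots$ is a convergent series in the principal root $y^{1/d}$. The series is determined by $w_*$, which satisfies $w_*^d=d\,V_{-d}$.

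Two such points with the same $w_*$ differ by a real period of $w$, hence by a multiple of $2\pi$. So there are $L\le d$ of them modulo $2\pi$, and $L\ge1$ by the maximality of $\sigma$. Call them $\theta_l+i\sigma$, with coefficients $w_l$. From (19),

$$Z=2\pi d\,y+\sum_{n\ge j}A_{l,n}\,y^{1+n/d},\qquad A_{l,j}=-\frac{2\pi d\,b\beta}{1+\beta}\,w_l^{\,j}\ne0. \tag{20}$$

Since $0<\beta<1$, these are true branch points, and the two definitions of $\sigma$ agree. This is where the second harmonic is needed.

Move the contour of $Z_{-k}=\frac1{2\pi}\int Ze^{ik\varphi}d\varphi$ slightly above the edge, with a loop around a vertical cut at each branch point. By Watson's lemma for loop integrals [13, Ch. 4], the series (20) can be integrated term by term to give an asymptotic expansion. The term $y^s$ contributes $e^{ik\theta_l-\sigma k}k^{-1-s}/\Gamma(-s)$. This proves (16), with

$$s_{l,n}=\frac{A_{l,n}}{\Gamma(-1-n/d)},\qquad s_{l,j}=-\frac{2\pi d\,\beta^2b\,w_l^{\,j}}{\Gamma(1-\beta)}. \tag{21}$$

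### A.2 Real coefficients force symmetry

Suppose that $S_j,\dots,S_{d-1}$ are real. Use tildes for the reflected field $F(-u)$. Then $\tilde V_n=\overline V_n$, $\tilde Z(\varphi)=Z(-\varphi)$ and $\tilde S_n=\overline S_n$.

Distinct characters are linearly independent. So $\tilde Z$ is also singular at $\theta_1+i\sigma$, and it has the same coefficients $A_{1,n}$ for $n<d$. Thus $Z-\tilde Z=O(y^2)$ there, and

$$\frac{d}{dy}\log\frac{\tilde w}{w}=\tilde V(\tilde w)-V(w)=\frac{2\pi}{\tilde Z}-\frac{2\pi}{Z}=O(1).$$

Hence $\tilde w=\varrho w(1+O(y))$ for some $\varrho\ne0$. Since $y=O(w^d)$, the Laurent polynomial $\tilde V(\varrho w)-V(w)$ stays bounded as $w\to0$ along the orbit. Therefore $V_{-n}=\overline V_{-n}\varrho^{-n}$ for $1\le n\le d$.

The case $n=d$ gives $|\varrho|=1$. Conjugating these relations and using $\tilde V_0=V_0$, we get $\tilde V(\varrho w)\equiv V(w)$. So $\tilde w$ and $\varrho w$ both solve $\tilde\psi=y$, with the same leading coefficient. They coincide, and hence $\tilde Z=Z$. This completes the proof of Lemma 2. ∎

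### A.3 Cosine series with nonnegative coefficients

Under the assumptions of part (b) of the Corollary, $V>0$ on $(0,1]$. Also $\mathrm{Re}\,V(w)\le V(|w|)$, with equality only for $w>0$. Put $\tau(s)=\int_s^1dw/(wV(w))$. Along a vertical line,

$$\frac{d\,\tau(|w|)}{d\,\mathrm{Im}\,\varphi}=\frac{\mathrm{Re}\,V(w)}{V(|w|)}\le1.$$

Equality holds throughout only on the line that starts at $w=1$. On that line $w$ is real and reaches $0$ at height $\tau(0)$. Hence $\sigma=\tau(0)$, $L=1$, $\theta_1=0$ and $w_1=(dTF_d/2)^{1/d}$. Substituting in (21) and (17) gives (7).

## Appendix B: Phase responses with finitely many harmonics

In this appendix $Z$ is a trigonometric polynomial, $d>d'\ge1$ are the orders of *its* two highest harmonics, and $j=d-d'$. Put $\delta=N^{-3}$, and let $m_s$ be the mean of $\rho^s$. We prove that, for each fixed even $n\ge2$,

$$|Q_k|\ge c_n\delta^n\qquad\text{for }k=nd+d'\text{ and all large }N, \tag{22}$$

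with $c_n>0$.

Condition (3) now holds for every $p$. By uniqueness of the fixed point, $\Phi$ does not depend on $p$ for large $N$. All the estimates below therefore hold uniformly in $(x,\theta)$, together with any fixed number of $x$-derivatives. The operators $\Pi$ and $D^{-1}$ preserve such estimates, since they act by averaging and integration along the closed lines $x-\theta=\mathrm{const}$.

### B.1 Removal of the ripple

Define $\chi=x+\zeta$ by $U(\chi)=U(\Phi)-\rho$. Then $\zeta=O(\delta)$ and $Y=Z(\chi)/\chi_x$. Equation (10) becomes

$$D\chi=c\,Z(\chi)/Z(\Phi)+\varepsilon_0Z(\chi)+O(N^{-\infty}).$$

Taylor expansion in $\rho$ gives

$$D\zeta=c-1+c\sum_{s\ge1}\frac{\rho^s}{s!}X_s(x+\zeta)+\varepsilon_0Z(x+\zeta)+O(N^{-\infty}), \tag{23}$$

where $X_1=-Z'$ and $X_{s+1}=ZX_s'-Z'X_s$. In particular,

$$X_2=\tfrac12\sum_{l,l'}(l-l')^2Z_lZ_{l'}e^{i(l+l')x}.$$

By induction, $X_s$ has degree exactly $sd-j$ for $s\ge2$. Its top coefficients are

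$$x_2=j^2Z_dZ_{d'},\qquad x_{s+1}=i\big((s-1)d-j\big)Z_d\,x_s\ne0 .$$

### B.2 The highest frequencies at each order

We claim that, for every $n\geq0$,

$$\zeta=\sum_{s=1}^n\delta^s\big[A_s(x)+N^{-1}B_s(x,\theta)\big]+O(\delta^{n+1}). \tag{24}$$

Here $A_s$ and $B_s$ are trigonometric polynomials in $x$, of degrees at most $sd-j$ and $sd$ respectively. Their coefficients may depend on $N$ but are bounded. For $s\ge2$, the coefficient of $e^{i(sd-j)x}$ in $\delta^sA_s$ is

$$\frac{c\,m_s\,x_s}{i\,s!\,(sd-j)}. \tag{25}$$

The case $n=0$ is known. Insert the expansion of order $n-1$ into (23). This determines $D\zeta$ up to $O(\delta^{n+1})$, and its terms of order $\delta^s$ have degree at most $sd$.

Now use $\zeta=\Pi\zeta+D^{-1}D\zeta$. The $x$-frequencies of $\Pi\zeta$ are multiples of $N$. So $\Pi\zeta$ is a constant $O(\delta)$, which goes into $A_1$, plus $O(N^{-\infty})$. The constant $c-1$ is annihilated by $D^{-1}$. The other terms of $D\zeta$ are handled as follows.

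1. Terms containing $\varepsilon_0=O(\delta/N)$ or some $B_s$ already carry a factor $1/N$. They go into the $B$'s.
2. Every other term is a power $\rho^h$, $h\geq1$, times a trigonometric polynomial in $x$. On the part proportional to $\rho^h-m_h$, the divisors are $l+mN$ with $l$ bounded and $m\ne0$. By the Cauchy–Schwarz inequality, $D^{-1}$ gains a factor $1/N$. These parts also go into the $B$'s.
3. The part proportional to $m_h$ does not depend on $\theta$, and it vanishes for $h=1$. It thus contains a factor $X_h$ with $h\ge2$, or a derivative of it, and has degree at most $sd-j$ at order $\delta^s$. These parts go into the $A$'s.

In the third case, each factor $A$ lowers the degree bound by a further $j$. So only $c\,m_sX_s/s!$ reaches the frequency $sd-j$. This proves (24) and (25).

### B.3 Proof of (22)

Insert (24) into $Y=Z(x+\zeta)/(1+\zeta_x)$ and extract the frequency $k=(n+1)d-j$. Terms of order $\delta^s$ with $s<n$ have degree at most $nd<k$. At order $\delta^n$, terms containing some $B_s$ are $O(\delta^n/N)$, and terms with two or more factors $A$ have degree less than $k$.

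This leaves $\delta^n(Z'A_n-ZA_n')$. So the coefficient of $e^{ikx}$ in $Y$ is, uniformly in $\theta$,

$$-c\,Z_d\,x_n\,\frac{(n-1)d-j}{n!\,(nd-j)}\;m_n+O(\delta^n/N).$$

For even $n$ we have $m_n\ge m_2^{n/2}\ge|\varepsilon_1/N|^n\ge C^{-1}\delta^n$. Since $Y$ is real, it follows that $|Y_{-k,0}|\ge C^{-1}\delta^n$.

In (14), the terms whose $x$-frequency differs from $-k$ are exponentially small in $N$. The rest give

$$\kappa\sum_mH_N\big(i(k+mN)\big)\,Y_{-k,-m}=\kappa H_N(ik)\,Y_{-k,0}+O(\delta^n/N),$$

by the Cauchy–Schwarz inequality and Parseval's identity. Since $H_N(ik)\to H(ik)\ne0$, this proves (22). ∎
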